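# PATHOLOGY ON GAME TREES: THE COST OF MONOTONE BACK-UP RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nau showed that on his game trees G(m,n), with independent evaluation errors, deep minimax search can do no better than guessing. We ask how far this extends to other back-up rules, possibly randomized, that use finitely many values.

When $m^2>m+n$, one such rule makes the probability of correct decision tend to 1 for every informative evaluation function of a given range. No monotone rule does so. To handle all two-valued evaluation functions with accuracy between $\frac12+\delta$ and $\frac12+2\delta$, a monotone rule needs a number of values polynomial in $1/\delta$, even in the limit of infinite depth. We find the exact exponent for depths between $C\log(1/\delta)$ and $\delta^{-o(1)}$. When $m^2\le m+n$, every finite-valued rule is pathological for all sufficiently weak evaluation functions.

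## I INTRODUCTION

A program that cannot search a game to its end evaluates the positions at some depth and backs the values up to the root. Nau [10] exhibited trees G(m,n) on which this can be self-defeating. For almost every error distribution, and all but finitely many of the trees, minimax decisions approach random ones as the depth grows. His evaluation functions have finite range, and in a deep search all moves tend to receive the same value.

Is the fault in minimaxing, or in the finite range? Natural substitutes for minimax, such as medians, rounded averages and rounded products, share one property with it. They are *monotone*: making a child look better for a player never makes its parent look worse for that player. We show that when $m^2>m+n$, monotonicity is the obstacle.

For example, take G(4,4) and a two-valued evaluation function whose accuracy is known to lie between $\frac12+\delta$ and $\frac12+2\delta$. To play well at depth of order $\log(1/\delta)$, a monotone rule needs $\delta^{-2}$ values, up to logarithmic factors, and that many suffice. A non-monotone rule succeeds at the same order of depth with a constant number of values, without being told $\delta$.

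Pathology was also found by Beal [4], and was studied further by Pearl [13]. Nau [11] extended it to trees of large constant branching factor and examined a probabilistic back-up rule. Althöfer [2] showed that a family of generalized back-up schemes corrects errors no better than minimax. Althöfer and Leader [3] proved pathology for two-valued recursions with independent true leaf values. Nau et al. [12] identified a small range of values as one of its main causes.

The closest mathematical work concerns reconstruction on trees. The condition $m^2>m+n$ is the analogue of the Kesten–Stigum bound [8], which governs reconstruction from very noisy leaves [7]; see [5] for models with dependent siblings. For the binary symmetric model, Jain, Koehler, Liu and Mossel [6] proved that bounded memory fails near this bound, and that quantized belief propagation succeeds further above it. Our Theorem 4 adapts ideas from [6, 7]. The main results, Theorems 1–3, concern a different resource: the range needed to cope with an error rate that is not known exactly. We know of no earlier separation of monotone from non-monotone rules of this kind.

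Section II describes the model, Section III states the results, Section IV proves them, and Section V lists what remains open.

## II THE MATHEMATICAL MODEL

Fix positive integers $m,n$ and put $b=m+n$. A node has type W if the player to move wins, and type L otherwise. In G(m,n), a W node has $m$ children of type L and $n$ of type W, and an L node has $b$ children of type W. (The W nodes are the critical nodes of [10].) The root has type W. A move is correct if it leads to an L node, so guessing is correct with probability $m/b$.

Evaluations lie in $\{0,\dots,r\}$ and are made from the viewpoint of the player to move. They are independent, with distribution $f$ at W nodes and $h(x)=f(r-x)$ at L nodes. The *probability vector* is $P=(f(0),\dots,f(r))$. We call it *informative* if $f\ne h$.

A *rule with $q$ values* is a sequence of random maps
$$R_0:\{0,\dots,r\}\to\{1,\dots,q\},\qquad R_j:\{1,\dots,q\}^b\to\{1,\dots,q\}\quad(j\ge1),$$
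where the distribution of $R_j$ does not depend on the order of its arguments.

In a depth $d$ search, the nodes at depth $d$ are *leaves* and have height 0. A leaf applies $R_0$ to its evaluation, and a node of height $j\geq1$ applies $R_j$ to its children's values. Different nodes use independent randomness. The player moves to a child of least value, breaking ties at random. Let $D^R(P,d)$ be the probability that this move is correct.

We use three properties of rules.

* A rule is *stationary* if $R_1=R_2=\cdots$.
* It is *monotone* if, for each $j$, the functions $x\mapsto\Pr[R_j(x)>i]$ are all nondecreasing or all nonincreasing. Minimax, $R_j(x)=q+1-\min_l x_l$, is an example.
* It is *$\gamma$-positive* if every output of every $R_j$ has probability at least $\gamma$ on every input.

Any rule becomes $\gamma$-positive if each node, with probability $q\gamma$, reports a uniformly random value instead of its own. This change preserves monotonicity.

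Let $N_\sigma(t)$ be the number of W nodes $t$ levels below a node of type $\sigma$. Put $\pi_W=b/(b+m)>\frac12$ and $\pi_L=m/(b+m)$. Induction on $t$ gives
$$N_W(t)-N_L(t)=(-m)^t,\qquad \pi_WN_W(t)+\pi_LN_L(t)=\pi_Wb^t. \tag{1}$$
In particular, $N_\sigma(t)/b^t\to\pi_W$ for both types.

Let $\mu^j_\sigma$ be the distribution of the value at a node of type $\sigma$ and height $j$, and let $\|\cdot\|$ denote total variation distance. If all the root's children had the same value distribution, the decision would be correct with probability $m/b$. Hence
$$|D^R(P,d)-m/b|\le m\,\|\mu_W^{d-1}-\mu_L^{d-1}\|. \tag{2}$$

## III RESULTS

Put $\rho=m/\sqrt b$. When $m^2>b$, so that $\rho>1$ and $m\ge2$, define
$$\alpha=\frac{\log(b/m)}{\log m},\qquad \beta=\frac{\log(b/m)}{\log\rho}.$$
Then $0<\alpha<\beta$. On G(4,4), $\alpha=\frac12$ and $\beta=2$.

Let $P$ be any probability vector for which $f$ is stochastically at least as large as $h$. Its *dilution* $P_s$ is the probability vector of $(\frac12+s)f+(\frac12-s)h$. For $P=(0,1)$, this is the two-valued evaluation function of accuracy $\frac12+s$.

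**Theorem 1.** Let $m^2>m+n$. There is a constant $C=C(m,n)$ such that the following holds for every $P$ as above, every monotone rule $R$ with $q$ values, and $0<\delta\le1/C$. Let $s$ be uniform on $[\delta,2\delta]$.

(a) For every $d\ge C\log(1/\delta)$,
$$\mathbb E_s\left|D^R(P_s,d)-\frac{m}{m+n}\right|\le Cq\,\min\{\delta^\alpha,\ (\delta\sqrt d\,)^\beta\}.$$

(b) If $R$ is $\gamma$-positive, then outside a set of $s$ of probability at most $Cq\delta^\alpha/\gamma$,
$$\lim_{d\to\infty}D^R(P_s,d)=\frac m{m+n}.$$

Part (b) extends Nau's conclusion to every monotone rule subject to a fixed positive rate of random faults, for most sufficiently weak dilutions.

Part (a) needs no faults. Suppose a monotone rule beats guessing by a fixed margin for all $s\in[\delta,2\delta]$, at some depth $d\ge C\log(1/\delta)$. Then $q=\Omega(\delta^{-\alpha})$. If also $d\le\delta^{-o(1)}$, then $q\ge\delta^{-\beta+o(1)}$. The next theorem shows that the exponent $\beta$ is exact.

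**Theorem 2.** Let $m^2>m+n$ and $P=(0,1)$. There is a constant $C=C(m,n)$ such that, for $0<\delta\le1/C$, some monotone rule $R$ with at most $C\delta^{-\beta}\log^{1+\beta}(1/\delta)$ values has the following property. For all $s\in[\delta,2\delta]$ and $d\ge C\log(1/\delta)$, we have $D^R(P_s,d)\ge1-\delta$. Moreover $D^R(P_s,d)\to1$ as $d\to\infty$.

Without monotonicity, the range need not grow at all.

**Theorem 3.** Let $m^2>m+n$. There is a stationary randomized rule $R$ with finitely many values, depending only on $m,n,r$, such that
$$\lim_{d\to\infty}D^R(P,d)=1\quad\text{for every informative }P.$$
More precisely, for $0<\eta\le\frac12$, we have $D^R(P,d)\ge1-\eta$ whenever $d\ge C\log\frac1{\eta\|f-h\|}$, where $C=C(m,n,r)$.

The reason for the contrast is as follows. Changing the type of a node of height $t$ affects $m^t$ leaves, while changing the accuracy affects all $b^t$. A monotone rule that responds to the first change therefore responds much more strongly to the second, and soon runs out of values. The rule of Theorem 3 lets its values wrap around a circle instead.

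The condition on $m$ and $n$ cannot be weakened.

**Theorem 4.** Let $m^2\le m+n$. For each $q$ there is an $\varepsilon=\varepsilon(m,n,q)>0$ such that every rule $R$ with $q$ values satisfies $D^R(P,d)\to m/(m+n)$ whenever $\|f-h\|<\varepsilon$.

Thus, for $r\ge1$, a finite-valued rule whose decisions become correct for every informative $P$ exists if and only if $m^2>m+n$. Such a rule is never monotone.

## IV PROOFS

Unless otherwise stated, constants depend only on $m$ and $n$. We use the inequality
$$\Pr[\,|X-\mathbb EX|>u\,]\le2\exp\Big(-2u^2\Big/\sum_l c_l^2\Big). \tag{3}$$
It holds when $X$ is a function of independent variables and changing the $l$th changes $X$ by at most $c_l$. It also holds when $X$ is the last term of a martingale with constant initial value whose $l$th increment lies, given the past, in an interval of length $c_l$ [9].

### A. Proof of Theorem 1

An evaluation with vector $P_s$ can be generated in two steps. First draw a bit, equal to 1 with probability $\frac12+s$ at a W node and $\frac12-s$ at an L node. Then sample from $f$ if the bit is 1, and from $h$ otherwise. Absorbing the second step into $R_0$ preserves monotonicity and positivity, so we may assume that the evaluations are these bits.

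By reversing the order of the values at suitable heights, we may also assume that every $R_j$ is nondecreasing. The right side of (2) is unaffected.

For $0<s\le\frac14$, define vectors with $q-1$ coordinates by
$$F^j_\sigma(s)=\big(\mu^j_\sigma\{i+1,\dots,q\}\big)_{1\le i<q},\qquad \Delta_j=F^j_W-F^j_L,\qquad a^j_\sigma=\frac{d}{ds}F^j_\sigma .$$
Inequalities and absolute values of vectors and matrices are entrywise. Note that $\|\mu^j_W-\mu^j_L\|\le\|\Delta_j\|_1$.

Every string of bits has positive probability, so $\mu^j_W$ and $\mu^j_L$ have the same support. Let $\lambda_j(s)$ be the maximum of $|\log(\mu^j_W/\mu^j_L)|$ on that support.

We first compare the effect of the node's type with the effect of $s$, and then integrate the comparison. This method is familiar from percolation theory [1].

**Lemma 1.** There are positive constants $c_0,t_0,C_0$ such that, if $t\ge t_0$ and $\sum_{j<t}\lambda_j(s)\le c_0$, then
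$$|\Delta_t(s)|\le C_0\,s\,(m/b)^t\,a^t_\sigma(s)\qquad\text{for }\sigma=W,L.$$

*Proof.* For $0\le k\le m$, let $X$ be a list of $b-1$ independent values, $k$ with distribution $\mu^j_L$ and the rest with distribution $\mu^j_W$. Define the matrix
$$J_{j,k}(i,x)=\Pr[R_{j+1}(x+1,X)>i]-\Pr[R_{j+1}(x,X)>i],\qquad 1\le i,x<q.$$
By monotonicity, each entry is the expectation of a nonnegative function of $X$. Therefore
$$0\le\exp(-b\lambda_j)J_{j,0}\le J_{j,k}\le\exp(b\lambda_j)J_{j,0}. \tag{4}$$

Suppose one child's vector $F$ changes by $u$, while its siblings are distributed as $X$. Summation by parts shows that the parent's vector changes by $J_{j,k}u$. Changing the children one at a time, and using the product rule for derivatives, we obtain
$$\Delta_{j+1}=-\sum_{k=0}^{m-1}J_{j,k}\Delta_j,$$
$$a_L^{j+1}=bJ_{j,0}a^j_W,\qquad a_W^{j+1}=mJ_{j,m-1}a^j_L+nJ_{j,m}a^j_W .$$
At height 0 there is a vector $v_0\ge0$ with $\Delta_0=2sv_0$ and $a^0_W=v_0=-a^0_L$.

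Put $v_t=J_{t-1,0}\cdots J_{0,0}v_0$. By (4), every product $J_{t-1,k_{t-1}}\cdots J_{0,k_0}v_0$ lies between $\exp(-bc_0)v_t$ and $\exp(bc_0)v_t$. Up to sign, $\Delta_t/2s$ is a sum of $m^t$ such products, so
$$|\Delta_t|\le2s\,m^t\exp(bc_0)v_t.$$
The expansion of $a^t_\sigma$ has one such product for each leaf, with a plus sign for W leaves and a minus sign for L leaves. Hence
$$a^t_\sigma\ge\big[N_\sigma(t)\exp(-bc_0)-(b^t-N_\sigma(t))\exp(bc_0)\big]v_t.$$
Since $N_\sigma(t)/b^t\to\pi_W>\frac12$, the bracket is at least a positive constant times $b^t$ when $c_0$ is small and $t_0$ is large. ∎

**Lemma 2.** Suppose $t\ge t_0$ and $\sum_{j<t}\lambda_j(s)\le c_0$ for all $s\in(0,3\delta]$. Then for every $j\ge t$, both $F^j_W$ and $F^j_L$ are nondecreasing on $(0,3\delta]$, and
$$\mathbb E_s\|\Delta_j(s)\|_1=O\big(q(m/b)^t\big).$$

*Proof.* Lemma 1 gives $a^t_\sigma\ge0$. Monotonicity of the rule carries this to greater heights.

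Put $w=3C_0\delta(m/b)^t$. If $w\ge\delta$, the bound follows from $\|\Delta_j\|_1\le q$, so assume $w<\delta$. Let $\sigma,\sigma'$ be any types, and let $0<s\le3\delta-w$. By Lemma 1, the function
$$u\mapsto(1-u)F^t_\sigma(s+uw)+uF^t_{\sigma'}(s+uw),\qquad 0\le u\le1,$$
has derivative at least $-|\Delta_t|+w[(1-u)a^t_\sigma+ua^t_{\sigma'}]\ge0$. Thus
$$F^j_\sigma(s)\le F^j_{\sigma'}(s+w)\qquad\text{for all }\sigma,\sigma' \tag{5}$$
holds for $j=t$.

Inequality (5) says that every value at height $j$ under parameter $s$ is stochastically below every value at that height under $s+w$. Since the rule is monotone, (5) passes from $j$ to $j+1$.

For $s\in[\delta,2\delta]$, both $F^j_W(s)$ and $F^j_L(s)$ therefore lie between $F^j_W(s-w)$ and $F^j_W(s+w)$. Each coordinate of $F^j_W(s+w)-F^j_W(s-w)$ has integral at most $2w$ over $[\delta,2\delta]$. So $\mathbb E_s\|\Delta_j\|_1\le2qw/\delta$. ∎

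It remains to see how large $t$ can be taken.

**Lemma 3.** Let $0<s\le3\delta\le\frac14$.

(i) For every $j$, we have $\lambda_j(s)\le15\delta m^j$.

(ii) Let $A\ge1$ and $\ell_j=1000\,\delta\sqrt A\,\rho^j$. Suppose that $\sum_{j\le t}\ell_j\le1/(2m)$, that $(2b)^t\exp(-A)\le\delta$, and that the rule is $\exp(-A)$-positive. Then $\lambda_j(s)\le2\ell_j$ for $j\le t$.

*Proof.* Let $Q^j_\sigma$ be the distribution of the bits below a node of type $\sigma$ and height $j$, when the children of each node are listed in random order. The same random map takes $Q^j_W$ to $\mu^j_W$ and $Q^j_L$ to $\mu^j_L$.

Put $\Lambda_j=\log(Q^j_L/Q^j_W)$. Then $|\Lambda_0|=\log\frac{1+2s}{1-2s}\le15\delta$. If a node's children have log likelihood ratios $y_1,\dots,y_b$, then its own is $-\phi(y)$, where
$$\phi(y)=\log\Bigg[\binom bm^{-1}\sum_{|B|=m}\exp\sum_{l\in B}y_l\Bigg]$$
and $B$ ranges over subsets of $\{1,\dots,b\}$. Since $|\phi(y)|\le m\max_l|y_l|$, part (i) follows.

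For (ii), define $\tilde\Lambda_j$ by the same recursion, but clip each input from height $i$ to $[-\ell_i,\ell_i]$ before applying $\phi$. On the cube $[-\ell_i,\ell_i]^b$, each partial derivative of $\phi$ lies between 0 and $(m/b)\exp(2m\ell_i)$. So changing one bit changes $\tilde\Lambda_j$ by at most
$$30\exp(1)\,\delta(m/b)^j\le82\,\delta(m/b)^j.$$

The function $\tilde\Lambda_j$ is unchanged by reordering children. Its distribution can thus be computed on a fixed tree, where the bits are independent. By (3), under either $Q^j_\sigma$ it lies within $\ell_j/8$ of its mean, except with probability at most
$$2\exp\big(-2(125/82)^2A\big)\le\exp(-2A).$$

By induction on $j$, a W tree and an L tree of height $j$ can be aligned so that exactly $m^j$ leaves differ in type. The bits at such a leaf can be coupled to differ with probability $2s\le6\delta$. Hence the two means of $\tilde\Lambda_j$ differ by at most $492(\delta\rho^j)^2\le\ell_j/8$. Let $c$ be the mean under $Q^j_W$.

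Call a subtree *good* if $|\Lambda_i|\le\ell_i$ at each of its nodes, where $i$ is the node's height. We claim that a subtree of height $j\le t$ is good except with probability at most $\varepsilon_j=(2b)^j\exp(-2A)$, under either distribution. This is clear for $j=0$.

For $j\ge1$, let $E$ be the event that all the children's subtrees are good and $|\tilde\Lambda_j-c|\le\ell_j/4$. Under both distributions,
$$\Pr[E]\ge1-b\varepsilon_{j-1}-\exp(-2A)\ge1-\varepsilon_j.$$
On $E$ we have $\Lambda_j=\tilde\Lambda_j$. So $\log(Q^j_L(E)/Q^j_W(E))$ is within $\ell_j/4$ of $c$. It is also within $2\varepsilon_j$ of 0. Since $\varepsilon_j\le\delta\le\ell_j/4$, we get $|c|\le3\ell_j/4$. Thus $|\Lambda_j|\le\ell_j$ on $E$, which proves the claim.

Finally, positivity gives $\varepsilon_j\le\delta\exp(-A)\le\ell_j\mu^j_W(x)$ for each value $x$. Therefore
$$\mu^j_L(x)\le\exp(\ell_j)\mu^j_W(x)+\varepsilon_j\le\exp(2\ell_j)\mu^j_W(x).$$
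The same holds with W and L exchanged. ∎

*Proof of Theorem 1(a).* Take the largest $t$ with $15\delta m^t\le c_0/2$. For small $\delta$ we have $t_0\le t=O(\log(1/\delta))$ and $(m/b)^t=O(\delta^\alpha)$. Since $m\ge2$, Lemma 3(i) gives
$$\sum_{j<t}\lambda_j(s)\le c_0/2\qquad(0<s\le3\delta). \tag{6}$$
Lemma 2 and (2) now give the bound $O(q\delta^\alpha)$ for all $d>t$.

For the other bound we may assume that $q\le\delta^{-\beta}$ and that $\delta\sqrt d$ is below a small constant, since otherwise the bound is trivial. Put $A=(1+\beta+\log2b)d$. Since $d\ge\log(1/\delta)$, we have $q\exp(-A)\le1$.

Let each node report a uniformly random value with probability $q\exp(-A)$. The new rule is monotone and $\exp(-A)$-positive. The probability of correct decision at depth $d$ changes by at most $2b^dq\exp(-A)\le2q\delta^\beta$.

Now take the largest $t$ with $\sum_{j\le t}\ell_j\le\min\{c_0/2,\,1/(2m)\}$. Then $\delta\sqrt d\,\rho^t=\Theta(1)$. Hence $t_0\le t<d$ and $(m/b)^t=O((\delta\sqrt d)^\beta)$. Also $(2b)^t\exp(-A)\le\exp(-d)\le\delta$. Apply Lemma 3(ii), Lemma 2 and (2) to the new rule. ∎

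*Proof of Theorem 1(b).* Take $t$ as in (6). For $j\ge t$, Lemma 2 gives $a^j_W\ge0$, so $\int_\delta^{2\delta}\|a^j_W\|_1\,ds\le q$. Consequently
$$Z(s)=\sum_{j\ge t}C_0\,s\,(m/b)^j\|a^j_W(s)\|_1$$
has expectation $O(q\delta^\alpha)$. By Markov's inequality, $Z(s)\le\gamma c_0/2$ except with probability $O(q\delta^\alpha/\gamma)$. Fix such an $s$.

Positivity gives $\lambda_j\le\|\Delta_j\|_1/\gamma$. We show by induction that $\sum_{i<j}\lambda_i\le c_0$ for every $j\ge t$. For $j=t$ this is (6). If it holds up to $j$, then Lemma 1 bounds each of $\|\Delta_t\|_1,\dots,\|\Delta_j\|_1$ by the corresponding term of $Z(s)$. Hence
$$\sum_{i\le j}\lambda_i\le c_0/2+Z(s)/\gamma\le c_0.$$
It follows that $\sum_{j\ge t}\|\Delta_j\|_1\le Z(s)<\infty$, and (2) completes the proof. ∎

### B. Proof of Theorem 2

Let $u=C_1\log(1/\delta)$ for a large constant $C_1$, and take the least $t$ with $\delta\rho^t>u$. For small $\delta$, we have $t\le2\log(1/\delta)/\log\rho$. We describe the rule using real values, which may be renumbered in increasing order at each height.

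* A leaf takes its evaluation minus $\frac12$.
* A node of height $j$, where $1\le j\le t$, takes the negative of the sum of its children's values. It rounds this at random, without bias, to an adjacent multiple of $b^{j/2}$. It then clips the result to $[-M_j,M_j]$, where $M_j$ is the least multiple of $b^{j/2}$ exceeding $2\delta b^j+ub^{j/2}$.
* A node of greater height takes the negative of the minimum of its children's values.

The rule is monotone. Since $\delta b^{t/2}=\delta\rho^t\cdot\rho^{\beta t}$, the number of values is
$$O(\delta b^{t/2}+u)=O\big(u(u/\delta)^\beta\big).$$

First omit the clipping. A value at height $j\le t$ then has mean at most $2\delta b^j$ in absolute value. Its deviation from the mean is a signed sum of leaf fluctuations and rounding errors. Taken in order of height, these are martingale increments. Height $i$ contributes $b^{j-i}$ of them, each confined to an interval of length $b^{i/2}$.

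By (3), the deviation exceeds $ub^{j/2}$ with probability at most $2\exp(-2u^2/(t+1))$. For large $C_1$, the probability that this happens anywhere in a subtree of height $t$ is at most $\delta^2$. When it does not happen, clipping has no effect.

By (1), the unclipped W mean at height $t$ exceeds the L mean by $2sm^t>2ub^{t/2}$. Let $\theta$ be their midpoint. At height $j\ge t$, call a W value *right* if it exceeds $(-1)^{j-t}\theta$, and an L value right if it is below that number. Let $\epsilon^j_\sigma$ be the probability that a value of type $\sigma$ is not right. Then
$$\epsilon^t_W,\ \epsilon^t_L\le\delta^2,\qquad \epsilon^{j+1}_L\le b\,\epsilon^j_W,\qquad \epsilon^{j+1}_W\le(\epsilon^j_L)^m.$$
Since $m\ge2$ and $\delta$ is small, these probabilities stay at most $b\delta^2$ and tend to 0. The decision is correct whenever all the root's children have right values. For $d>t$ this fails with probability at most $b^2\delta^2\le\delta$, and the failure probability tends to 0. ∎

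### C. Proof of Theorem 3

The rule averages points of the complex plane and periodically multiplies their arguments by a large integer. Whole turns are forgotten. The idea of discarding high-order digits that nearby values share is borrowed from modulo coding [14].

**Parameters.** Let $\tau$ be a small absolute constant, and let $k$ be an even integer that is large in terms of $m,n,r,\tau$. Put
$$N=b^k,\qquad\kappa=(m/b)^k,\qquad K=\lceil4/\kappa\rceil.$$
Then $4\le K\kappa\le5$, and $\kappa^2N=\rho^{2k}$ grows exponentially with $k$.

Consider at most $b(r+2)$ averages, each of at least $N/b$ independent complex variables of modulus at most 4. By (3), the probability that any of them is more than $\tau\kappa/5$ from its mean is doubly exponentially small in $k$. We take $k$ so large that this probability is at most $\varepsilon=1/(2N^2)$.

A *symbol* is one of the three numbers $\xi_l=4\omega^l$, where $\omega=\exp(2\pi i/3)$ and $l=0,1,2$. For $|z|\le2$, the unique distribution on symbols with mean $z$ is
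$$p_l(z)=\tfrac13+\tfrac16\operatorname{Re}(z\bar\omega^l).$$
Let $\psi(z)=(z/|z|)^K$, with $\psi(0)=1$.

**The rule.** The nodes of height $jk$ form *stage $j$*. Each holds $r+2$ items: a symbol for each $x\in\{0,\dots,r\}$, and a *flag* in $\{0,1\}$.

A leaf has flag 0. Its symbol $x$ is drawn with mean $1+i\tau$ if its evaluation is $x$, and with mean 1 otherwise.

A node between stages adds its children's values item by item. Every value also records its height modulo $k$. Thus a node of stage $j+1$ knows, for each item, the average over the $N/b$ stage $j$ nodes below each child. It also knows the overall average. We say that its children *disagree* on an item if two of their averages differ by more than $\tau\kappa/2$. The node proceeds as follows.

1. It draws its symbol $x$ with mean $\psi(z)$, where $z$ is the overall average of symbol $x$.
2. If the overall average of the flags is below $\frac13$, it sets its flag to 1 exactly when its children disagree on some symbol.
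3. Otherwise, it sets its flag to 1 exactly when its children disagree on the flag.

There are finitely many values. The rule is stationary, since heights modulo $k$ are read from the values. Inputs with inconsistent heights never occur and may be given a fixed output.

Order the values so that, among those whose height is $l$ modulo $k$ (with $0\le l<k$), the ones with flag sum $N_L(l)$ come first.

**The signal grows.** Choose $x$ with $|f(x)-h(x)|$ maximal. Let $z_W,z_L$ be the means of symbol $x$ at the two types of node in some stage, and put $\Gamma=z_W-z_L$. Consider the conditions
$$\big||z_W|-1\big|\le\tau,\qquad|\operatorname{Im}(\Gamma/z_W)|\ge|\Gamma|/2. \tag{7}$$
They hold at stage 0, where $z_W=1+i\tau f(x)$ and $\Gamma=i\tau(f(x)-h(x))\ne0$.

**Lemma 4.** If (7) holds at some stage and $|\Gamma|\le\tau$, then (7) holds at the next stage, and the new difference satisfies $|\Gamma'|\ge\frac32|\Gamma|$.

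*Proof.* In this proof the constants in $O(\cdot)$ are absolute. Let $\zeta$ be the mean of the overall average at a W node of the next stage. It lies on the segment from $z_W$ to $z_L$, so $|\zeta-z_W|\le\tau$.

On the disc $U$ of radius $2\tau\kappa$ about $\zeta$, the function $\psi$ is smooth and $2K$-Lipschitz. Hence $\psi(z)=\psi(\zeta)+O(\tau)$ on $U$. Its derivative at $z\in U$ in direction $v$ is
$$iK\psi(z)\operatorname{Im}(v/z)=K\big[i\psi(\zeta)\operatorname{Im}(v/z_W)+O(\tau|v|)\big]. \tag{8}$$
The overall average has standard deviation at most $4/\sqrt N$, and lies in $U$ except with probability $\varepsilon$. Since $K/\sqrt N\le5\rho^{-k}$, the new mean satisfies
$$|z'_W-\psi(\zeta)|\le8K/\sqrt N+2\varepsilon\le\tau. \tag{9}$$

By (1), the list of $N$ symbols below an L node becomes the list below a W node when $m^k=\kappa N$ of them are changed from mean $z_L$ to mean $z_W$. Make these changes one at a time. For one change, let $Y$ be the sum of the other $N-1$ symbols divided by $N$, and put $c_l=p_l(z_W)-p_l(z_L)$. Then
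$$\sum_l c_l=0,\qquad\sum_l c_l\xi_l=\Gamma,\qquad|c_l|\le|\Gamma|/6.$$
The change in the expectation of $\psi$ is
$$\mathbb E\sum_l c_l\big[\psi(Y+\xi_l/N)-\psi(Y)\big]. \tag{10}$$

Except with probability $\varepsilon$, the points $Y$ and $Y+\xi_l/N$ are all within
$$\tau\kappa/5+\kappa|\Gamma|+8/N\le2\tau\kappa$$
of $\zeta$, so (8) applies. The exceptional event contributes $O(\varepsilon|\Gamma|)$, and $\varepsilon\le\tau K/N$. Thus (10) equals
$$(K/N)\big[i\psi(\zeta)\operatorname{Im}(\Gamma/z_W)+O(\tau|\Gamma|)\big].$$
The error is proportional to $|\Gamma|$, however small $\Gamma$ may be.

Sum over the $\kappa N$ changes and use (7) and (9). This gives
$$\Gamma'=iK\kappa\,z'_W\operatorname{Im}(\Gamma/z_W)\,(1+O(\tau)).$$
For small $\tau$ it follows that $|\Gamma'|\ge\frac32|\Gamma|$ and $|\operatorname{Im}(\Gamma'/z'_W)|\ge|\Gamma'|/2$. The first condition of (7) follows from (9). ∎

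By Lemma 4, $|\Gamma|>\tau$ at some stage $j_0=O\big(\log((r+1)/\|f-h\|)\big)$.

**The flags detect the signal.** Call a flag *right* if it is 1 at a W node or 0 at an L node. Call a node of stage $j+1$ *typical* if all its children's averages are within $\tau\kappa/5$ of their means. A node is typical with probability at least $1-\varepsilon$.

The children of an L node have equal means. So at a typical L node they disagree on nothing. At every stage, therefore, an L node has flag 1 with probability at most $\varepsilon$.

A W node has children of both types. Suppose the two means of some item at stage $j$ differ by at least $\tau$. By (1), the expected averages at the two types of child differ by at least $(m/b)^{k-1}\tau\ge\tau\kappa$. So the children of a typical W node disagree on that item.

Now consider a typical W node of stage $j_0+1$. If it uses step 2, its flag is 1, because its children disagree on symbol $x$. If it uses step 3, the expected overall flag average is at least $\frac13-\tau\kappa/5\ge\frac14$. The W flags of stage $j_0$ must then have mean at least $\frac14$, while the L flags have mean at most $\varepsilon$. So the children disagree on the flag, and the node's flag is again 1.

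Hence each flag of stage $j_0+1$ is wrong with probability at most $\varepsilon$.

**The errors die out.** Suppose each flag of some stage is wrong with probability at most $p\le\varepsilon$. Consider a node of the next stage with at most one wrong flag among the $N$ below it.

Each child's flag average is within $b/N\le\tau\kappa/5$ of its error-free value. The error-free overall average is $N_\sigma(k)/N$, which exceeds $\frac12$ for large $k$, so the node uses step 3. The children's error-free averages are equal at an L node, and at a W node two of them differ by at least $\kappa$. In both cases the new flag is right.

Flags in the same stage are independent. So the new flag is wrong with probability at most $N^2p^2\le p/2$. By induction, a flag of stage $j>j_0$ is wrong with probability at most $\varepsilon\,2^{j_0+1-j}$.

Finally, write $d-1=jk+l$ with $0\le l<k$, and suppose $j>j_0$. The search tree has at most $N$ nodes of stage $j$. If their flags are all right, each child of the root of type $\sigma$ has flag sum $N_\sigma(l)$. Since $N_W(l)\ne N_L(l)$, our ordering then selects an L child. The decision is thus wrong with probability at most
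$$N\varepsilon\,2^{j_0+1-j}\le2^{j_0-j}.$$
This proves both assertions of the theorem. ∎

### D. Proof of Theorem 4

As in [7], we track a divergence near zero. When $m^2=b$ we use the idea of [6] that finitely many values cannot represent a nearly Gaussian score without loss.

Given distributions $\mu_W,\mu_L$ on a finite set, put $\mu=\pi_W\mu_W+\pi_L\mu_L$. On the support of $\mu$, define the *score* $g=(\mu_W-\mu_L)/\mu$. Define the divergence
$$I=\mathbb E_\mu g^2=\mathbb E_{\mu_W}g-\mathbb E_{\mu_L}g.$$
We have $\mathbb E_\mu g=0$ and $|g|\le1/\pi_L$, so
$$4\|\mu_W-\mu_L\|^2\le I\le2\|\mu_W-\mu_L\|/\pi_L.$$
A random map replaces the score by its conditional expectation given the output, and so cannot increase $I$. By (2), it suffices to show that a small enough initial divergence tends to 0.

List the values of a node's children in random order, and let $g_1,\dots,g_b$ be their scores. Use the identities $\mu_W=(1+\pi_Lg)\mu$ and $\mu_L=(1-\pi_Wg)\mu$. Relative to $\mu^{\otimes b}$, the list has density
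$$1+\pi_L\sum_l g_l+O(T)\quad\text{at an L node},$$
$$1+\Big(\pi_L-\frac mb\Big)\sum_l g_l+O(T)\quad\text{at a W node},$$
where $T=\sum_{l<l'}|g_lg_{l'}|$. Since $\pi_L=\pi_Wm/b$, the mixture of these densities is $1+O(T)$. The divergence $I'$ of the list is the integral of their squared difference divided by their mixture.

Let $\eta>0$ be small. If at most one $|g_l|$ exceeds $\eta$, then $T=O(\eta\sum_l|g_l|)=O(\eta)$. The other lists have probability $O(I^2/\eta^4)$ by Chebyshev's inequality, and the integrand is bounded. Hence
$$I'\le(\rho^2+O(\eta))I+O(I^2/\eta^4).$$
Taking $\eta=I^{1/5}$ gives, for small $I$,
$$I'\le\big(\rho^2+O(I^{1/5})\big)I. \tag{11}$$
This proves the theorem when $m^2<b$.

Now let $m^2=b$. A divergence of zero stays zero, so suppose the values at some height have small divergence $I>0$ and score $g$. Consider a node $k=\lceil2\log_b(1/I)\rceil$ levels higher, whose type is random with probabilities $\pi_W,\pi_L$. Below, $o(\cdot)$ refers to $I\to0$ and is uniform over distributions and rules.

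Let $g^*$ be the score of the whole array of $b^k$ values $X_v$ below this node, with children listed in random order. Iterating (11) gives $\mathbb E(g^*)^2\le(1+o(1))I$. The same bound holds for the divergence at each intermediate height. Put
$$Y=(-m/b)^k\sum_v g(X_v).$$

By (1), $\mathbb EY=0$, and the means of $Y$ given the two types differ by $\rho^{2k}I=I$. Thus both means are $O(I)$, and $\mathbb E[g^*Y]=I$. Given either type, $Y$ is distributed as a sum of independent terms of size $O(b^{-k/2})=O(I)$. Their total variance is
$$(1+o(1))\big(\pi_W\operatorname{Var}_{\mu_W}g+\pi_L\operatorname{Var}_{\mu_L}g\big)=(1+o(1))I.$$
It follows that $\mathbb E(g^*-Y)^2=o(I)$. By the central limit theorem for uniformly small summands, the distribution function of $Y/\sqrt I$ is uniformly within $o(1)$ of the standard normal one.

The score $g'$ of the node's own value takes at most $q$ values. A standard normal variable falls within $1/(2q)$ of a given set of $q$ points with probability at most $1/\sqrt{2\pi}<\frac12$. So $\mathbb E(Y-g')^2\ge I/(8q^2)$ once $I$ is small in terms of $q$. Since $g'$ is a conditional expectation of $g^*$,
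$$\mathbb E(g')^2=\mathbb E(g^*)^2-\mathbb E(g^*-g')^2\le\Big(1-\frac1{8q^2}+o(1)\Big)I.$$
Repeating this step drives the divergence to 0. ∎

## V CONCLUSIONS

For weak evaluation functions on G(m,n), a finite range forces pathology by itself exactly when $m^2\le m+n$. On the remaining trees, one non-monotone rule copes with every informative evaluation function of a given range. Monotone rules can keep up only by using polynomially more values as the evaluations weaken. The non-monotone rule has a large range and is tailored to G(m,n), so it marks a limit on pathology theorems and is not offered as a practical procedure.

Three questions remain open.

* For depths beyond $\delta^{-o(1)}$, we have shown only that the optimal exponent for monotone rules lies between $\alpha$ and $\beta$.
* We do not know whether the convergence in Theorem 1(b) holds for most weak dilutions without the positivity assumption.
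* We do not know whether the rule of Theorem 3 can be made deterministic.
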